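# A short proof of the incidence theorem for MinSum linear separators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linearly inseparable; Classifiers; k-set polytope

## Abstract

Let $R$ and $B$ be finite, linearly inseparable sets of red and blue points in $\mathbb{R}^d$, $d>1$. It is known that some hyperplane minimizing the sum of the Euclidean distances to the misclassified points contains $d$ affinely independent input points. It is also known that this hyperplane splits the input into parts of sizes $|R|$ and $|B|$, where points on the hyperplane may go to either part. We derive both facts from one inequality. It shows that the least error is the distance from the sum of the blue points to the boundary of the convex hull of all sums of $|B|$ distinct input points. A nearest facet then gives the required hyperplane. General position is not needed.

## 1. Introduction

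A hyperplane is one of the simplest rules for telling two classes of data apart. When the classes overlap, every hyperplane makes mistakes, and a natural choice is one for which the misclassified points are, in total, as close to it as possible. This is a non-convex optimization problem. It can be solved exactly in fixed dimension because the search can be confined to hyperplanes spanned by the data. In this paper we give a simpler proof of this fact.

Let $R$ and $B$ be disjoint sets of $r$ red and $b$ blue points in $\mathbb{R}^d$, and put $P:=R\cup B$. A *classifier* is an oriented hyperplane $h:\ u\cdot x=t$ with unit *normal* $u$. Its red side is $h^-:=\{x: u\cdot x\le t\}$ and its blue side is $h^+:=\{x: u\cdot x\ge t\}$. Its MinSum *error* is
$$s(h):=\sum_{p\in R}\operatorname{dist}(p,h^-)+\sum_{p\in B}\operatorname{dist}(p,h^+),$$
where distances are Euclidean. A classifier is *optimal* if it minimizes $s$. The sets are *inseparable* if $s(h)>0$ for every $h$; in particular, both are then nonempty.

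We say that $h$ *cuts off* $S\subseteq P$ if $S\subset h^+$ and $P\setminus S\subset h^-$. We call $h$ *balanced* if it cuts off some set of exactly $b$ points, of any colors. The following is Theorem 8 of Aronov, Garijo, Núñez-Rodríguez, Rappaport, Seara, and Urrutia [2], without their general position assumption. It is the main structural result of their paper and the basis of its MinSum algorithms.

**Theorem 1.** *Let $R$ and $B$ be inseparable sets in $\mathbb{R}^d$, $d>1$. There is an optimal classifier that contains $d$ affinely independent points of $P$, and every optimal classifier is balanced.*

In the dual language of [2], the optimum is attained at a vertex of an $r$-level cell of the arrangement dual to $P$. We spell out this translation in Section 3.2.

Aronov et al. [2] first solve the problem on a line and obtain balance by projection. They then fix the misclassified points and express the error through the angle between $h$ and the segment joining two centroids. Translations and rotations show that $h$ is tangent to two convex hulls, and a further rotation shows that it touches $d$ points.

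Plastria and Carrizosa [12] had proved the incidence statement earlier, for any norm, and Carrizosa and Plastria [5] treat balance and incidence for more general distributions. These results parallel those on median hyperplanes; see Martini and Schöbel [9] and Plastria and Carrizosa [11]. The usual method in that literature obtains balance by translation, fixes the side of every point, and minimizes a quasiconcave ratio over the resulting polyhedral set of hyperplanes, whose extreme elements are then identified. (We have not consulted the full texts of [5,12]; our comparison is with this method.)

Both approaches optimize over one partition of $P$ at a time and need a separate argument for balance. We use an inequality that holds for all hyperplanes at once. It produces an optimal classifier directly, and its equality case gives both balance and incidence. No translation or rotation argument, cell-by-cell optimization, or quasiconcavity is needed. We assume only textbook facts: the separation theorem for convex sets and the description of a polytope by its facets [14].

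The ingredients have precedents. Our polytope is, up to translation and scaling, the $k$-set polytope of Edelsbrunner, Valtr, and Welzl [6], with $k=b$. Its faces were described by Andrzejak and Welzl [1] (see also [8, Section 5]), and the last paragraph of our proof rederives the small part of that description that we need. The inequality rests on the familiar formula for the sum of the largest $b$ of a list of numbers, used for instance by Ogryczak and Tamir [10]. Nearest boundary points of convex sets occur in the treatment of the MinMax error in [2], and in the work of Takeda et al. [13] and Barbero et al. [3] on non-convex support vector machines. Bern and Eppstein [4] relate soft-margin classifiers to $k$-sets. Our contribution is to observe that the $k$-set polytope of the uncolored set $P$ governs the MinSum error, and that Theorem 1 follows at once.

*Outline of the paper.* Section 2 proves the inequality, and Section 3 deduces Theorem 1 and its dual form. Section 4 collects further consequences, none of which is needed for the proof.

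## 2. One direction

A classifier $u\cdot x=t$ is balanced exactly when $t$ lies in the closed interval between the $r$th and $(r+1)$st smallest of the numbers $u\cdot p$, $p\in P$, counted with multiplicity. Hence every unit vector is the normal of a balanced classifier.

For each $b$-element set $S\subset P$, put
$$v_S:=\sum_{p\in S}p-\sum_{p\in B}p .$$
Let $Q$ be the convex hull of the points $v_S$, and let $\varphi(u):=\max_S u\cdot v_S$ be its support function.

**Lemma 2.** *For every classifier $h$ with normal $u$ and every $b$-element set $S\subset P$, we have $s(h)\ge u\cdot v_S$, with equality if and only if $h$ cuts off $S$. Consequently $s(h)\ge\varphi(u)$, with equality if and only if $h$ is balanced.*

**Proof.** Put $f(p):=u\cdot p-t$. A red point contributes $\max\{f(p),0\}$ to the error, and a blue point contributes $\max\{-f(p),0\}=\max\{f(p),0\}-f(p)$. Therefore
$$s(h)=\sum_{p\in P}\max\{f(p),0\}-\sum_{p\in B}f(p)\ \ge\ \sum_{p\in S}f(p)-\sum_{p\in B}f(p)=u\cdot v_S,$$
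where $t$ cancels because $|S|=|B|$. Equality holds exactly when $f\ge0$ on $S$ and $f\le 0$ on $P\setminus S$. □

## 3. From one direction to all directions

### 3.1. The nearest facet

**Proof of Theorem 1.** For every unit vector $u$, the value $\varphi(u)$ is the error of a balanced classifier, so it is positive. Hence the origin is an interior point of $Q$. Let $F$ be a facet of $Q$ whose hyperplane is nearest to the origin, let $u$ be its outer unit normal, and let $\delta=\varphi(u)$ be the distance to that hyperplane. Let $h$ be a balanced classifier with normal $u$, so that $s(h)=\delta$.

Since $Q$ contains the ball of radius $\delta$ about the origin, $\varphi\ge\delta$ in every direction. By Lemma 2, every classifier has error at least $\delta$, and an unbalanced one has error greater than $\delta$. Thus $h$ is optimal, and every optimal classifier is balanced.

The facet $F$ is the convex hull of the points $v_S$ with $u\cdot v_S=\delta=s(h)$. By Lemma 2, $h$ cuts off each such $S$. Any two such sets $S,T$ therefore differ only in points of $h$. Pairing the points of $S\setminus T$ with those of $T\setminus S$ writes $v_S-v_T$ as a sum of differences of points of $P\cap h$. These differences thus span a space of dimension at least $\dim F=d-1\geq 1$, so $P\cap h$ contains $d$ affinely independent points. □

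For example, let $R=\{(1,1),(-1,-1)\}$ and $B=\{(1,-1),(-1,1)\}$. Then $Q$ has vertices $(\pm2,0)$ and $(0,\pm2)$, and $\delta=\sqrt2$. The four edges of $Q$ give the lines $y=\pm x$, each with its two orientations.

### 3.2. The dual form

Point–hyperplane duality sends $P$ to an arrangement $\mathcal A$ of hyperplanes, and a non-vertical hyperplane $h$ to a point $h^*$. An *$r$-level cell* is a full-dimensional cell of $\mathcal A$ whose points represent hyperplanes with exactly $r$ points of $P$ strictly on the red side. The two choices of red side, above and below, are treated separately, as in [2].

Let $h$ be the classifier of Theorem 1, in coordinates in which it is not vertical. It is the only hyperplane through its $d$ affinely independent points. Their duals therefore meet only in $h^*$, which is thus a vertex of $\mathcal A$.

Since $h$ is balanced, $t$ lies between the $r$th and $(r+1)$st smallest of the numbers $u\cdot p$. An arbitrarily small change of $u$ makes these numbers distinct, and a correspondingly small change of $t$ puts it strictly between those two. There are finitely many cells, so $h^*$ is a vertex of the closure of an $r$-level cell.

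## 4. Further consequences

### 4.1. MinSum: all optimal classifiers

Suppose that $h$ is any optimal classifier, with normal $u$. Then $\varphi(u)=\delta$, so the point $\delta u$ of $Q$ lies on its boundary, and hence on some facet. If $u'$ is the outer unit normal of that facet, then $\delta\le\varphi(u')=\delta\,u\cdot u'$, which forces $u'=u$. The last paragraph of the proof of Theorem 1 now applies to $h$. This gives the following sharper statement.

**Theorem 3.** *Let $R$ and $B$ be inseparable sets in $\mathbb{R}^d$, $d>1$. The least Euclidean MinSum error equals the distance from the origin to the boundary of $Q$. The optimal classifiers are exactly the balanced ones whose normal is the outer normal of a nearest facet. Each of them contains $d$ affinely independent points of $P$.*

### 4.2. MinSum: weights and other norms

The proof of Theorem 1 also covers the arbitrary norms of [5,12], and allows the contribution of each point $p$ to be multiplied by a weight $w_p>0$. Let $K$ be the unit ball of the norm, and scale normals so that $\max_{x\in K}u\cdot x=1$. The distance from $p$ to $h$ is then again $|u\cdot p-t|$ [7].

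Replace the sets $S$ by the vectors $\lambda$ with $0\le\lambda_p\le w_p$ and $\sum_{p\in P}\lambda_p=\sum_{p\in B}w_p$. The points
$$v_\lambda:=\sum_{p\in P}\lambda_p\,p-\sum_{p\in B}w_p\,p$$
form a polytope $Q$. Say that $h$ cuts off $\lambda$ if $\lambda_p=w_p$ whenever $f(p)>0$ and $\lambda_p=0$ whenever $f(p)<0$. Call $h$ balanced if it cuts off some $\lambda$. Every direction has a balanced classifier: fill the $\lambda_p$ in decreasing order of $u\cdot p$, and pass $h$ through the last point used.

Lemma 2 holds because $w_p\max\{f(p),0\}\ge\lambda_pf(p)$. In the proof of Theorem 1, choose the facet whose scaled outer normal gives the least value $\delta$ of $\varphi$. Then $\delta K\subseteq Q$, and optimality and balance follow as before. If $h$ cuts off both $\lambda$ and $\mu$, then $v_\lambda-v_\mu$ is a combination of points of $P\cap h$ whose coefficients sum to zero. It therefore lies in the span of their differences, and the dimension count is unchanged.

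### 4.3. MinSum: algorithms

All classifiers in a closed $r$-level cell cut off a common set $S$ of size $b$. By Lemma 2 their error is $u\cdot v_S$. This is the formula evaluated in [2, Sections 5.1 and 5.2], and in fixed dimension $v_S$ is updated in constant time when a point of $S$ is exchanged. The MinSum algorithms of [2] combine this formula and Theorem 1 with known procedures for constructing levels, so they apply unchanged. We claim no improvement in their running times.

## 5. Conclusions

The least MinSum error in a given direction is the support function of a translated $k$-set polytope. For inseparable sets the origin is interior to this polytope, so the minimum is attained at a facet normal, and for $d>1$ this forces the classifier through $d$ affinely independent points. The algorithms of [2] in effect inspect every facet. It would be interesting to know whether a nearest facet can be found substantially faster, for instance in near-linear time in the plane.
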